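# Keeping Time: When a Byzantine Committee Can Replace a Trusted Sequencer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a committee of $n$ nodes, up to $f<n/2$ of them Byzantine, can emulate a trusted sequencer that orders transactions by timestamps and bids. We assume synchronized clocks, known network delays and agreement on the nodes' reports. The guarantees protect transactions sent to all nodes at once. For every network, the least possible timing error is the maximum mean weight of a cycle in a graph built from the delays, and a score-based policy attains it.

In the worst network this error is a $\Theta(f/n)$ fraction of the largest delay. Our main theorem shows that when delays are distances on a sphere, it is $2^{-\Omega(n/f)}$ for *every* placement of the nodes. This is tight up to a logarithmic factor in the exponent. If the nodes are drawn independently from any fixed distribution on the sphere, then with high probability the error is *exactly zero* against a constant fraction of corruptions, where the constant depends on the distribution. On the sphere, the committee can order by true sending time if and only if every closed hemisphere contains at least $2f+1$ nodes.

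**Keywords:** Transaction ordering; decentralized sequencers; order fairness.

## 1 Introduction

An ordering policy that sells time needs timestamps that cannot be stolen. TimeBoost, proposed by Mamageishvili, Kelkar, Schlegel and Felten [1], gives a transaction with arrival time $t$ and bid $b$ the score $\varphi(b)-t$. Here $\varphi$ is an increasing boost bounded by $g$. The economic analysis of TimeBoost assumes that one trusted sequencer records $t$.

The authors of [1] argue that decentralization is largely a separate matter: a committee can produce the input of a *virtual* centralized sequencer, to which the policy is then applied. They suggest the median timestamp as one implementation and leave the analysis open. This paper determines when such a virtual sequencer exists.

**Why is agreement on a timestamp not enough?** Corrupt nodes can move an agreed median. A trader who controls them obtains the advantage that TimeBoost sells, without paying the protocol. For the centralized analysis to carry over, corrupt nodes should be unable either to delay an honest transaction or to advance their own. We measure a committee by the amount of time that can still be stolen in these ways.

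### 1.1 Existing Approaches

**Median timestamps.** Pompē [6] and Wendy [7] give fairness guarantees for transactions whose ranges of honest arrival times are disjoint. Constantinescu et al. [8] find the optimal distance, measured in ranks, between the agreed timestamp and the honest median. Even one rank can be worth the full network delay (Section 6).

**Receive orders.** Kelkar et al. [2] show that Condorcet cycles make receive-order fairness impossible in general. They also discuss ordering by sending time, which appears to need trusted timestamps at the client. Aequitas [2] and Themis [3] place cycles in batches. Injected transactions can then change the order of other transactions [4], which violates the independence of irrelevant transactions (IIT) required in [1]. Feng, Wu and Liu [5] recently proved a further impossibility for receipt-only rules in a model with several submission paths.

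**Using the delays.** Lyra [9] checks arrival times against predictions made from measured delays, an idea that our policy shares. Secure positioning uses the fact that a sender inside the convex hull of the verifiers cannot move closer to all of them [10, 11]. Our hemisphere condition is a fault-tolerant counterpart. In spatial voting, low dimension makes large supermajorities stable [16]. Those arguments rely on convex preferences. They do not directly apply to senders that differ in both place and time.

### 1.2 Our contributions

We work with synchronized clocks and agreed reports, and we protect transactions that are broadcast to the whole committee.

1. **The optimal error of every known network.** We give an exact formula (Theorem 3). A policy satisfying IIT attains it. Randomization and violations of IIT do not help, and in metric networks neither does classical interaction. The proof combines an indistinguishability argument with the classical link between potentials and cycles [13, 14].

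2. **Exponentially small error on the sphere.** With great-circle delays, every committee achieves error $2^{-\Omega(n/f)}$, while some cannot do better than $(n/f)^{-O(n/f)}$. Three well-separated clusters, each containing a large enough constant multiple of $f$ nodes, give error zero. This is our main result (Theorem 7). Its constants are large and we do not optimize them.

3. **True send order.** With the same delays, $4f+2$ suitably placed nodes can order by sending time, and fewer cannot (Proposition 6). A single sequencer cannot do this even if it is trusted.

4. **Uncertain delays and incentives.** We bound the effect of unknown extra delays and find the exact worst case over all networks (Proposition 12). We also show that at error zero, the equilibria of sealed-bid TimeBoost survive deviations that corrupt $f$ nodes (Proposition 13).

## 2 Committee Ordering Policies

### 2.1 Preliminaries

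There are $n$ nodes, at most $f$ of which are corrupt, and $n>2f$. A *network* is a nonempty set $X$ of *sites*, with known delays $d_i(x)\in[0,\Delta]$ from site $x$ to node $i$. A site may describe both a location and a choice of links.

A transaction has a bid $b$ and an *origin* $(x,s)$, the site and time at which it is created. It reaches each honest node $i$ at time $s+d_i(x)$ or later, or never, as its sender chooses. It is *broadcast* if it reaches every node $i$ at exactly $s+d_i(x)$.

Node $i$ reports a time $t_i\in\mathbb R\cup\{\infty\}$ for each transaction. Honest nodes report arrival times on a common clock. Corrupt nodes report anything. We assume that a consensus layer makes all reports common to the committee.

**Definition 1 (Policy).** A policy orders a finite set of transactions using their bids, their report vectors and any declarations attached by their senders. It may be randomized. It is *score-based* if it sorts by a number computed separately for each transaction.

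Score-based policies satisfy IIT, since other transactions cannot affect the comparison of two scores.

### 2.2 Virtual Sequencers

A trusted sequencer at delay $h(x)$ from each site $x$ gives a transaction sent at its origin $(x,s)$ the *ideal score*
$$S_h=\varphi(b)-s-h(x).$$
We call any bounded function $h:X\to\mathbb R$ a *virtual sequencer*. The choice $h=0$ uses true sending times. The choice $\varphi=0$ gives first-come first-serve.

**Definition 2 (Emulation).** A policy *emulates $h$ with error $\lambda\ge0$* if, in every execution, each broadcast transaction $\mathsf{tx}$ precedes every transaction $\mathsf{tx}'$ with $S_h(\mathsf{tx}')<S_h(\mathsf{tx})-\lambda$.

The competing transaction $\mathsf{tx}'$ need not be broadcast, and its sender may control all corrupt nodes.

### 2.3 The Optimal Error Is a Cycle Mean

For sites $x,y$, define
$$w(x,y)=\text{the }(2f+1)\text{-th smallest of the numbers } d_i(x)-d_i(y).$$
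A sender at $y$ can start $w(x,y)$ later than a broadcast from $x$ and still match its arrival times at all but $2f$ nodes. Put
$$\lambda(h)=\sup_{x,y}\big[w(x,y)-h(x)+h(y)\big],\qquad 
\lambda^*=\sup_{m\ge1}\ \sup_{x_1,\dots,x_m}\frac1m\sum_{j=1}^m w(x_j,x_{j+1}),$$
where $x_{m+1}=x_1$. Both quantities are nonnegative because $w(x,x)=0$.

**Theorem 3.** The following hold in every network.

1. For every $h$, a score-based policy emulates $h$ with error $\lambda(h)$.
2. If $0\le\lambda<\lambda(h)$, every policy violates Definition 2 with probability at least $1/2$ in some execution with two transactions.
3. The minimum of $\lambda(h)$ over $h$ is attained and equals $\lambda^*$.

*Proof.* Part 1 is proved in Section 3.

For part 2, choose $x,y$ such that $u=w(x,y)$ satisfies $u-h(x)+h(y)>\lambda$. At most $2f$ nodes have $d_i(x)<u+d_i(y)$. Split them into disjoint sets $B_1,B_2$ of size at most $f$.

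Consider two transactions with zero bids, both carrying the declaration of an honest sender with origin $(x,0)$. Transaction $k\in\{1,2\}$ is reported at time $d_i(x)$ by nodes outside $B_k$, and at time $u+d_i(y)$ by nodes in $B_k$.

For either value of $k$, these reports arise in an execution where $B_k$ is corrupt, transaction $k$ is broadcast from $(x,0)$, and the other transaction has origin $(y,u)$. Indeed, every report for the other transaction from a node outside $B_k$ is at least $u+d_i(y)$. In this execution transaction $k$ must come first. The policy has the same input in both executions, so it fails in one of them with probability at least $1/2$.

For part 3, summing around a cycle gives $\lambda(h)\ge\lambda^*$. Conversely, define
$$h(x)=\sup\Big\{\sum_{j=0}^{m-1}\big(w(x_j,x_{j+1})-\lambda^*\big):\ m\ge0,\ x_0=x,\ x_1,\dots,x_m\in X\Big\}.$$
The empty path gives $h\ge0$. Closing a path into a cycle gives $h\le\lambda^*+\Delta$. Prepending $x$ to a path from $y$ gives $h(x)\ge w(x,y)-\lambda^*+h(y)$. Hence $\lambda(h)\le\lambda^*$. ∎

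The lower bound also covers protocols that challenge the sender or time the nodes' own messages. Consider the following *interactive model*:

- Sites and nodes lie in a metric space. Messages travel at unit speed and computation is instantaneous.
- Parties run arbitrary classical algorithms, and senders communicate only with nodes. A receiver observes only a message's contents and arrival time.
- The adversary can place agents anywhere and give them its keys and random coins in advance.
- The origin of a transaction is where and when its content first becomes available. "Broadcast" means submitted from there according to the protocol.

**Proposition 4.** Part 2 of Theorem 3 holds for every protocol in the interactive model.

*Proof.* We adapt the simulation attack of Chandran et al. [12]. Take $x,y,u,B_1,B_2$ as above, and let $D\neq\emptyset$ be the remaining nodes. In a reference execution, two senders start at $(x,0)$ and everyone follows the protocol. However, all messages between $B_1$ and $B_2$ are dropped, as are those between sender $k$ and $B_k$ for $k=1,2$.

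An adversary who corrupts $B_1$ and learns the second transaction at $(y,u)$ can reproduce this execution. It must play the subsystem $Z$ consisting of $B_1$ and sender 2, whose only outside contacts are in $D$. It runs a copy of $Z$ next to each node of $D$, all with the same coins. Each message from $D$ to $Z$ is relayed from its destination to all copies.

By the triangle inequality, every incoming message that can affect a message due at node $i\in D$ reaches the copy at $i$ in time. The transaction's content can affect such a message only from time $d_i(x)$ onward. It is available at $i$ by time $u+d_i(y)\le d_i(x)$.

The symmetric attack corrupts $B_2$. Nodes in $D$ have the same view under both attacks but must output opposite orders. ∎

## 3 Policy Description

Fix a virtual sequencer $h$. Each sender declares a site $y$, which the committee does not verify. The transaction receives the timestamp
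$$T_y=h(y)+\big(\text{the }(f+1)\text{-th largest of the numbers } t_i-d_i(y)\big)$$
and the score $\varphi(b)-T_y$. Transactions with infinite timestamp are placed last and are not executed.

**Lemma 5.** A transaction with origin $(x,s)$ has $T_y\ge s+h(x)-\lambda(h)$ for every $y$. If it is broadcast, then $T_x=s+h(x)$.

*Proof.* At least $2f+1$ nodes satisfy $d_i(y)-d_i(x)\le w(y,x)$. At least $f+1$ of them are honest, and these have $t_i-d_i(y)\ge s-w(y,x)$. Therefore
$$T_y\ge s+h(y)-w(y,x)\ge s+h(x)-\lambda(h).$$
For a broadcast, all but at most $f$ of the numbers $t_i-d_i(x)$ equal $s$. Since $n>2f$, the $(f+1)$-th largest is $s$. ∎

A truthfully declared broadcast thus gets exactly its ideal score, and no transaction exceeds its ideal score by more than $\lambda(h)$.

**Removing the declaration.** The committee can instead use $T=\inf_yT_y$. A broadcast then gets at least its ideal score, and the upper bound on every score is unchanged. This proves part 1 of Theorem 3 even when senders do not know their own sites.

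**Complexity.** Given $h(y)$ and the delays, computing $T_y$ takes $O(n)$ time. For finite $X$, an optimal $h$ can be precomputed in polynomial time by Karp's algorithm [14] and a longest-path computation.

For finalization, normalize $h\ge0$. Whether $T_y\le\tau$ depends only on reports with values at most $\tau+\Delta$. A transaction stamped $T$ is therefore final once the reports up to time $T+g+\Delta$ are agreed.

## 4 Analysis on the Sphere

In this section $X$ is the unit sphere in $\mathbb R^3$. Node $i$ is at $p_i$, and $d_i(x)=d(x,p_i)$ is great-circle distance, so $\Delta=\pi$. Several nodes may share a location. By the triangle inequality, relaying through other locations cannot speed up a transaction.

### 4.1 Ordering by Sending Time

**Proposition 6.** The virtual sequencer $h=0$ can be emulated with error zero if and only if every closed hemisphere contains at least $2f+1$ nodes. The smallest such committee has $4f+2$ nodes.

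*Proof.* By Theorem 3, the condition is that $w(x,y)\le0$ for all $x\ne y$. This says that at least $2f+1$ nodes lie in
$$\{p:d(x,p)\le d(y,p)\}=\{p:p\cdot(x-y)\ge0\}.$$
These sets are exactly the closed hemispheres. A great circle that avoids all nodes shows that $n\ge4f+2$ is necessary. Any $2f+1$ antipodal pairs suffice. ∎

For a single trusted sequencer ($n=1$, $f=0$), Theorem 3 gives $\lambda(0)=\pi$. A committee can therefore implement an ordering that no centralized sequencer can.

### 4.2 Arbitrary Placements

A committee may lie within one hemisphere, and the designer may have no control over its locations. Exact send order is then unavailable. It is still possible to emulate *some* trusted sequencer almost perfectly. A *cap* is a closed ball on the sphere.

**Theorem 7.** There is an absolute constant $C$ such that the following hold on the sphere for all $f\ge1$ and $n>2f$.

1. Suppose three caps, with centers $a_j$ and radii $r_j>0$, each contain at least $Cf$ nodes and satisfy $d(a_j,a_k)\ge3000\max(r_j,r_k)$ for $j\ne k$. Then $\lambda^*=0$.
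2. For every placement of the nodes, $\lambda^*\le4\pi\cdot2^{-n/(Cf)}$.
3. For some placement of the nodes, $\lambda^*\ge(n/f)^{-30n/f}$.

*Proof.* Given in Section 4.3. ∎

Part 1 assumes nothing about the arrangement within each cap. Part 3 shows that no ratio $n/f$ guarantees error zero for all placements.

**Corollary 8.** For every probability distribution $\mu$ on the sphere there is $c_\mu\in(0,1/2)$ with the following property. If the $n$ locations are drawn independently from $\mu$, then with probability at least $1-3e^{-c_\mu n}$ we have $\lambda^*=0$ for all $1\le f\le c_\mu n$.

*Proof.* Given in Section 4.3. ∎

The adversary may choose whom to corrupt after seeing the locations.

### 4.3 Proofs

For each cap in part 1, we look for a weighted average of its nodes' delays that satisfies $h(x)-h(y)\ge w(x,y)$ for distant sites. If no such weights exist, duality produces a nearly diagonal matrix of distance differences (Lemma 9). We rule this out by comparison with polynomials (Lemmas 10 and 11). The weights may fail for sites near the cap or its antipode, and a median over three caps repairs this.

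**Nearly diagonal matrices.** Call a square complex matrix *$\varepsilon$-diagonal* if, after multiplying its rows and columns by positive numbers, its diagonal entries have modulus $1$ and its other entries have modulus at most $\varepsilon$.

For functions on a common set, write $F\asymp G$ if $\sigma|G|/K\le|F|\le K\sigma|G|$. Here $K$ is an absolute constant, while $\sigma>0$ may depend on the functions. We use two facts about $k\times k$ matrices of the form $(F_l(p_i))_{l,i}$.

- **(A)** If the matrix is $\varepsilon$-diagonal and $F_l\asymp G_l$ for all $l$, then $(G_l(p_i))$ is $O(\varepsilon)$-diagonal.
- **(B)** If the $F_l$ lie in a linear space of dimension less than $k$, then the matrix is not $(1/k)$-diagonal. This holds because strictly diagonally dominant matrices are nonsingular.

**Lemma 9.** Let $\mathcal F$ be a family of real functions on $\{1,\dots,N\}$, each negative at no more than $m$ points. Suppose $N\ge2mk^2/\varepsilon$. Then at least one of the following holds.

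1. Some probability vector $\nu$ satisfies $\sum_i\nu_iF(i)\ge0$ for all $F\in\mathcal F$.
2. Some $k$ functions in $\mathcal F$ and some $k$ points give an $\varepsilon$-diagonal matrix.

*Proof.* Suppose the first alternative fails. By compactness of the simplex, it fails for a finite subfamily $\{F_j\}$. The minimax theorem gives $\alpha_j\ge0$ with $\sum_j\alpha_jF_j(i)<0$ for every $i$.

Write $z^-=\max(-z,0)$ and put
$$H_{ji}=\frac{\alpha_jF_j(i)}{\sum_l\alpha_lF_l(i)^-}.$$
For each $i$ we have $\sum_jH_{ji}^-=1$ and $\sum_j|H_{ji}|<2$.

Draw a pair $(j,i)$ with probability $H_{ji}^-/N$. The index $i$ is then uniform. For two independent draws $(j,i)$ and $(j',i')$,
$$\mathbb E\,\frac{|H_{ji'}|}{|H_{ji}|}=\frac1{N^2}\sum_j\#\{i:H_{ji}<0\}\sum_{i'}|H_{ji'}|\le\frac{2m}{N}.$$
Take $k$ independent draws. The expected sum of these ratios over ordered pairs of different draws is at most $2mk^2/N\le\varepsilon$. In some outcome every ratio is at most $\varepsilon$, which gives the second alternative. ∎

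The next lemma uses Bloch's theorem [18] in the following form. There is an absolute constant $c>0$ such that the image of any holomorphic function $V$ on a unit disc centered at $z$ contains a disc of radius $c|V'(z)|$.

**Lemma 10.** Let $F$ be holomorphic on $|z|<2$. Suppose $Q(z,F(z))\equiv0$ for a nonzero polynomial $Q$ of total degree at most $4$. Then $F\asymp B$ on $[-1,1]$ for some complex polynomial $B$ of degree at most $4$.

*Proof.* First, a nonconstant holomorphic solution $F$ of a nonzero polynomial equation of total degree $D$ takes each value at most $D$ times, counted with multiplicity. To see this, pass to an irreducible factor $Q$ that vanishes along $F$. For any value $\zeta$, the polynomial $Q(z,\zeta)$ in $z$ is nonzero, since otherwise irreducibility would force $F\equiv\zeta$. It equals $Q(z,\zeta)-Q(z,F(z))$, which is a holomorphic multiple of $F(z)-\zeta$.

The lemma is trivial for constant $F$. Otherwise, let $B$ be the monic polynomial with the same zeros as $F$, so that $\deg B\le4$. The function $U=F/B$ has no zeros and solves $Q(z,B(z)U)=0$, a nonzero equation of total degree at most $20$. Thus $U$ is constant or takes each value at most $20$ times.

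It follows that the image of $\log U$ contains no disc of radius $21\pi$. Such a disc would contain $21$ points differing by multiples of $2\pi\mathrm i$. Bloch's theorem now bounds $|(\log U)'|$ on $[-1,1]$ by an absolute constant. Hence $U\asymp1$ there. ∎

Call a site $x$ *far* from the cap with center $a$ and radius $r>0$ if
$$1000r\le d(x,a)\le\pi-1000r.$$

**Lemma 11.** There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Take any cap, any $19$ points in it, and any $19$ functions of the form
$$I(p)=d(x,p)-d(y,p)-c,$$
with $c\in\mathbb R$ and $x,y$ far from the cap. The resulting matrix is not $\varepsilon_0$-diagonal.

*Proof.* The existence of a far site implies $r\le\pi/2000$. Choose an orthonormal basis $a,e_1,e_2$, and give the cap coordinates $(u,v)$ in the unit disc by
$$\frac{p}{p\cdot a}=a+(ue_1+ve_2)\tan r.$$
We first show that each $I$ is of one of three types on the cap:

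- **Type 1:** $I\asymp P(u,v)$ for a polynomial $P$ of degree at most $2$.
- **Type 2:** $I\asymp v-\psi(u)$.
- **Type 3:** $I\asymp u-\psi(v)$.

In types 2 and 3, $\psi=A+\theta$, where $A$ is affine, $\theta$ is holomorphic on $|z|<2$, and $\theta^2$ is a polynomial of degree at most $2$.

*Step 1: an algebraic form.* The function $I$ is $2$-Lipschitz. If $|I(a)|\ge4r$, then $I\asymp1$, which is type 1. Otherwise $|I|\le6r$ on the cap. With $\rho=d(x,p)$ and $\rho'=d(y,p)$,
$$\cos\rho'-\cos(\rho-c)=2\sin(\rho'+I/2)\sin(I/2).$$
The angle $\rho'+I/2$ is within $4r$ of $d(y,a)$, and $\sin d(y,a)\ge600r$. So the first sine is $\asymp1$ and the second is $\asymp I$. Therefore
$$I\asymp(y-x\cos c)\cdot p-|x\times p|\sin c .$$
The right side is positively homogeneous in $p$, and $p\cdot a\in[\cos r,1]$. Since $|x\times a|\ge600r$, we obtain
$$I\asymp J:=L+\kappa G,\qquad L=\alpha+\beta u+\gamma v,\qquad G=|\omega+u\omega_1+v\omega_2|,$$
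with real coefficients, $|\omega|=1$, and $|\omega_1|,|\omega_2|\le1/500$. Note that $G^2$ is a polynomial of degree at most $2$.

*Step 2: small slopes.* Suppose $|\beta|,|\gamma|\le|\kappa|/4$. If $\kappa=0$, then $J$ is constant. Otherwise one of $L\pm\kappa G$ has modulus $|\alpha|+|\kappa|$ at the origin and changes by at most $0.51|\kappa|$ on the disc, so it is $\asymp1$. Thus $J\asymp1$ or $J\asymp L^2-\kappa^2G^2$. All these cases are type 1.

*Step 3: a large slope.* In the remaining case, suppose $|\gamma|\ge|\beta|$. The other possibility is symmetric and leads to type 3 in place of type 2. Divide $J$ by $\gamma$, so that $\gamma=1$, $|\beta|\le1$ and $|\kappa|<4$. On the disc, $J$ differs from $\alpha+\kappa$ by less than $3$. Hence either $J\asymp1$ or $|\alpha|\le10$. Assume the latter.

On the complex domain $|u|\le2$, $|v|\le20$, the polynomial $G^2$ is within $0.1$ of $1$. Its principal square root extends $G$ holomorphically, and $|\alpha+\beta u+\kappa G|<20$ there. By Rouché's theorem, $J(u,\cdot)$ has exactly one zero $\psi(u)$ in $|v|<20$, and this zero is simple. So $\psi$ is holomorphic on $|u|<2$. By uniqueness it is real for real $u$.

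For real arguments, $\kappa G$ is $0.01$-Lipschitz in $v$, so $J\asymp v-\psi(u)$. Finally, $v=\psi(u)$ solves $L^2-\kappa^2G^2=0$. The coefficient of $v^2$ in this equation is $1-\kappa^2|\omega_2|^2\ne0$. Completing the square gives $\psi=A+\theta$ as required.

*Step 4: elimination.* Suppose the matrix is $\varepsilon$-diagonal. Seven of the $19$ functions have the same type, and we keep the corresponding principal submatrix. For type 1, facts (A) and (B) give a contradiction when $\varepsilon$ is small, because the polynomials of degree at most $2$ in two variables form a space of dimension $6$.

For type 2, the matrix $(v_i-\psi_l(u_i))_{l,i\le7}$ is $\varepsilon'$-diagonal with $\varepsilon'=O(\varepsilon)$. Let $\sigma_l$ and $\tau_i$ be its row and column multipliers, labeled so that $\sigma_7$ is the largest row multiplier. For $l,i\le6$,
$$\sigma_l\tau_i|v_i-\psi_7(u_i)|\le\sigma_7\tau_i|v_i-\psi_7(u_i)|\le\varepsilon'.$$
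Subtracting the seventh row eliminates $v_i$. The quantity $\sigma_l\tau_i|\psi_7(u_i)-\psi_l(u_i)|$ is at least $1-\varepsilon'$ for $l=i$, and at most $2\varepsilon'$ otherwise. So the six functions $F_l=\psi_7-\psi_l$ of one variable give an $O(\varepsilon)$-diagonal matrix.

Writing $W=F_l-(A_7-A_l)=\theta_7-\theta_l$, we have
$$(W^2-\theta_7^2-\theta_l^2)^2=4\theta_7^2\theta_l^2 .$$
This is a polynomial equation in $(u,F_l)$ of total degree $4$, monic in $F_l$. By Lemma 10, each $F_l$ is $\asymp$ a polynomial of degree at most $4$. These polynomials form a space of dimension $5$, so (A) and (B) again give a contradiction for small $\varepsilon$. Type 3 is symmetric. All constants used were absolute. ∎

**Proof of Theorem 7, part 1.** Let $C_0=\lceil4\cdot19^2/\varepsilon_0\rceil$, and suppose each cap contains at least $C_0f$ nodes. For any sites $x,y$, the function
$$I_{x,y}(p)=d(x,p)-d(y,p)-w(x,y)$$
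is negative at no more than $2f$ nodes.

Apply Lemma 9 to the nodes in cap $j$ and the functions $I_{x,y}$ with $x,y$ far from that cap, taking $m=2f$, $k=19$ and $\varepsilon=\varepsilon_0$. Lemma 11 excludes the second alternative. We obtain a weighted average $h_j(x)=\sum_i\nu_i\,d(x,p_i)$ over the nodes in cap $j$ such that
$$h_j(x)\ge h_j(y)+w(x,y)\quad\text{whenever $x,y$ are far from cap } j. \tag{1}$$
For arbitrary $x,y$, some node in the cap has $I_{x,y}\ge0$, and $I_{x,y}$ varies by at most $4r_j$ on the cap. Hence
$$h_j(x)\ge h_j(y)+w(x,y)-4r_j\quad\text{for all }x,y. \tag{2}$$

Define $h(x)$ to be the median of $h_1(x),h_2(x),h_3(x)$. We claim that
$$|h_j(x)-h(x)|>4r_j\quad\text{whenever $x$ is not far from cap } j. \tag{3}$$
If $d(x,a_j)<1000r_j$, then $h_j(x)\le1001r_j$. The separation of the caps gives $h_k(x)\ge1999r_j$ for both $k\ne j$, and (3) follows. The case $d(x,a_j)>\pi-1000r_j$ reduces to this one, since $h_k(-x)=\pi-h_k(x)$ for every $k$.

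Now suppose that $h(x)<h(y)+w$ for some $x,y$, where $w=w(x,y)$. At least two indices satisfy $h_j(x)\le h(x)$, and at least two satisfy $h_j(y)\ge h(y)$. Choose $j$ satisfying both. By (2),
$$h_j(x)\le h(x)<h(y)+w\le h_j(y)+w\le h_j(x)+4r_j .$$
So $h_j$ is within $4r_j$ of $h$ at both $x$ and $y$. By (3), both sites are far from cap $j$. The strict inequality then contradicts (1). Hence $\lambda(h)=0$. ∎

**Proof of Theorem 7, part 2.** We start with an observation:
$$\text{if $2f+1$ nodes lie within $\delta$ of a point $a$, then }\lambda^*\le2\delta. \tag{4}$$
Indeed, for any $x,y$ one of these nodes has $w(x,y)\le d_i(x)-d_i(y)$. Thus $h=d(\cdot,a)$ has $\lambda(h)\le2\delta$.

By an area comparison, there is an absolute constant $C_1\ge1$ with the following property. Any set of nodes in a cap of radius $R\le\pi$ can be split into at most $C_1$ cells, each lying within $r=R/10^4$ of a center that is itself one of the nodes. Set
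$$M=C_0f,\qquad \ell=\Big\lfloor \frac n{4C_1^2M}\Big\rfloor.$$
We show that $\lambda^*\le2\pi2^{-\ell}$, which proves parts 1 and 2 with $C=4C_1^2C_0$. Since $\lambda^*\le\pi$ always, assume $\ell\ge1$.

Run the following procedure on a set $P$ of at least $2C_1M\ell$ nodes in a cap of radius $R$.

1. Split the current nodes into cells, and let $a$ be the center of the largest cell.
2. If a cell with at least $M$ nodes has its center at distance at least $4000r$ from $a$, stop. Return that cell and the largest cell.
3. Otherwise discard all cells whose centers are at distance at least $4000r$ from $a$. The remaining nodes lie within $4001r\le R/2$ of $a$. Repeat with radius $R/2$.

Each round discards fewer than $C_1M$ nodes, so at least half of $P$ survives the first $\ell$ rounds. If the procedure has not stopped by then, at least $M$ nodes lie in a cap of radius $\pi2^{-\ell}$, and (4) finishes the proof. If it stops, the largest cell has at least $|P|/(2C_1)$ nodes.

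Run the procedure on the whole committee with $R=\pi$. If it stops with cell radius $r$, its largest cell has at least $2C_1M\ell$ nodes. Run it again on that cell with $R=r$.

If it stops again, it returns two cells with at least $M$ nodes each and with radius $r'\le r$. Their centers are at least $4000r'$ apart. Both centers are at least $3999r$ from the center of the other cell returned by the first run. These three cells satisfy the hypotheses used in the proof of part 1, so $\lambda^*=0$. ∎

**Proof of Theorem 7, part 3.** Split the nodes into $N=\lceil n/(2f)\rceil$ groups of size at most $2f$, and put $M=12(N+1)$. We first work in the plane. Place group $j$ at $(q_j,0)$ and consider sites $z_k$, where
$$q_j=M^{2j-1}\quad(1\le j\le N),\qquad z_k=\big(-a_k,\sqrt{2a_k+1}\big),\quad a_k=M^{2k}\quad(0\le k\le N).$$
The distance from $z_k$ to group $j$ is $q_j+a_k+e_{jk}$, where
$$\frac{2a_k+1}{2q_j+2a_k+1}\le e_{jk}\le\min\Big\{1,\ \frac{2a_k+1}{2q_j+2a_k}\Big\}.$$
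If $j\le k$, then $q_j\le a_k/M$. If $j>k$, then $q_j\ge Ma_k$. In both cases $|e_{jk}-\mathbf 1[j\le k]|\le2/M$.

All these points lie within $R=2M^{2N}$ of the origin. Scale them by $t=R^{-2}$ and lift them vertically to the upper hemisphere. On a disc of radius $1/R$, the lift multiplies distances by a factor between $1$ and $1+R^{-2}$. It therefore changes each distance by at most $2R^{-3}\le t/M$. So the spherical distance from $z_k$ to group $j$ is within $3t/M$ of
$$t\big(q_j+a_k+\mathbf 1[j\le k]\big).$$

Passing from $z_k$ to $z_{k+1}$ changes the indicator only for group $k+1$, which has at most $2f$ nodes. Passing from $z_N$ to $z_0$ changes it for every group. Hence
$$w(z_k,z_{k+1})\ge t\Big(a_k-a_{k+1}-\frac6M\Big),\qquad w(z_N,z_0)\ge t\Big(a_N-a_0+1-\frac6M\Big).$$
This cycle has total weight at least $t(1-6(N+1)/M)=t/2$, so
$$\lambda^*\ge\frac t{2(N+1)}\ge M^{-(4N+1)}.$$
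Since $n/f>2$ and $N\le n/f$, we have $M\le(n/f)^6$ and $4N+1\le5n/f$. The bound follows. ∎

**Proof of Corollary 8.** If the support of $\mu$ has at most two points, then at least half the nodes share a location, and (4) applies with $\delta=0$.

Otherwise choose three support points. Take caps around them that are small enough for the separation condition of Theorem 7, and let $m>0$ be the least of their masses. By the Chernoff bound, all three contain at least $mn/2$ nodes with probability at least $1-3e^{-mn/8}$. Take $c_\mu=\min\{m/8,\ m/(2C)\}$. ∎

## 5 Analysis with Uncertain Delays

Suppose each delay may exceed its nominal value by up to $\eta$, separately for each transaction and node. We model this by the network $X^\eta$, whose sites are pairs $(x,e)$ with $e\in[0,\eta]^n$ and whose delays are $d_i(x)+e_i$. The policy without declarations applies, so nobody needs to know $e$.

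As with a physical sequencer, the ideal timestamp now depends on the realized delays. The error measures what manipulation can gain in addition to them. We write $\lambda_f^*$ and $w_f$ to show the fault bound.

**Proposition 12.** Let $f,k\ge1$ be integers with $n>2kf$. For every network $X$,
$$\lambda_f^*(X^\eta)\le\frac{\lambda_{kf}^*(X)+\eta}{k}.$$
Moreover, the largest value of $\lambda_f^*$ over all networks with delays in $[0,\Delta]$ is exactly
$$\frac{\Delta}{\lfloor(n-1)/(2f)\rfloor}.$$

*Proof.* Along a path $x_0,\dots,x_k$, all but at most $2kf$ nodes satisfy every inequality $d_i(x_j)-d_i(x_{j+1})\ge w_f(x_j,x_{j+1})$. Therefore
$$w_{kf}(x_0,x_k)\ge\sum_{j<k}w_f(x_j,x_{j+1}).$$
Traverse any cycle $k$ times and group its steps into blocks of $k$. This shows that $\lambda_{kf}^*\ge k\lambda_f^*$ in every network. Passing from $X$ to $X^\eta$ raises each $w_{kf}$ by at most $\eta$, which proves the first claim.

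For the second claim, take $k=\lfloor(n-1)/(2f)\rfloor$ and $\eta=\Delta$, and let $X$ be one site with zero delays. Then $X^\eta$ contains every delay vector, so $\Delta/k$ bounds the error of every network.

For equality, use the usual Condorcet profile. Split the nodes into groups $0,\dots,k$ of size at most $2f$. For $j=0,\dots,k$, give site $x_j$ the delay $\frac\Delta k\big((l-j)\bmod(k+1)\big)$ to group $l$. Every step of the cycle $x_0,\dots,x_k$ has weight $\Delta/k$. ∎

Factors of this form are familiar from approximate agreement [15]. For the random committees of Corollary 8, taking $k=\lfloor c_\mu n/f\rfloor$ gives error at most $2\eta f/(c_\mu n)$. Only the unmodeled part of the delay contributes, and its contribution is proportional to the corrupt fraction.

## 6 Comparison with Other Sequencers

**A trusted sequencer.** Consider the following race. An opportunity can first be acted on at site $x$ at time $a(x)$. Each player chooses a site at some cost, either before or after learning a valuation in $[0,1]$. It then chooses a bid and a time $s\ge a(x)$ for one transaction, without observing rival transactions.

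A trusted sequencer stamps the transaction $s+h(x)$ and uses the boost $\varphi(b)=gb/(b+1)$. The highest score wins, ties are broken uniformly, and all bids are paid. This is the TimeBoost game of [1], with latency investment expressed as a choice of site.

In the committee version, we use the policy with declarations, and every transaction that reaches an honest node pays its bid.

**Proposition 13.** Suppose $\lambda=\lambda(h)<g/2$. Let the players follow an equilibrium of the trusted game, broadcasting and declaring truthfully. A player who deviates in the committee version gains at most $4\lambda/(g-2\lambda)$. This holds even if it controls any $f$ nodes, delivers selectively and declares a false site. In particular, it gains nothing if $\lambda=0$.

*Proof.* By Lemma 5, the rivals keep their ideal scores, and the deviator exceeds its own ideal score by at most $\lambda$. In the trusted game it could obtain at least that score from the same site and time by bidding $\varphi^{-1}(\varphi(b)+\lambda)$.

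The function $\varphi^{-1}(z)=z/(g-z)$ is convex. For $b\le1$, the extra cost is therefore at most
$$\varphi^{-1}(g/2+\lambda)-1=\frac{4\lambda}{g-2\lambda}.$$
If $b>1$, or if the transaction reaches no honest node, bidding zero in the trusted game does at least as well. No deviation is profitable in the trusted game, so the bound follows. ∎

**The median timestamp.** Put $2f+2$ nodes at the north pole and $2f+1$ at the south pole. A broadcast from the north pole at time $0$ has median report $0$. One corrupt northern node can raise this median to $\pi$. By reporting truthfully on a second northern broadcast at any time $s\in(0,\pi)$, it puts the later transaction first.

The median therefore has error at least the full diameter $\pi$ for every $h$. By Proposition 6, the same committee can achieve error zero.

**Receive-order fairness.** Say that a policy *respects receive order for broadcasts* if a broadcast precedes every transaction with the same bid that all honest nodes receive strictly later. The quantity $\lambda^*$ tells us exactly when Condorcet cycles obstruct this property.

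**Proposition 14.** A deterministic policy that respects receive order for broadcasts exists if and only if $\lambda^*=0$.

*Proof.* Suppose $\lambda(h)=0$, and consider a broadcast from $(x,s)$. A transaction that reaches every honest node later has reports consistent with the origin $(x,s+\gamma)$ for some $\gamma>0$. Lemma 5 gives it a strictly later timestamp.

Conversely, suppose a cycle $x_1,\dots,x_m$ has mean weight $2\gamma>0$. Choose times that satisfy $s_{j+1}=s_j+w(x_j,x_{j+1})-2\gamma$ cyclically. The arrival vectors $A^j=(s_j+d_i(x_j))_i$ satisfy $A^j\ge A^{j+1}+2\gamma$ at all but at most $2f$ nodes. Let $V^1,\dots,V^{2m}$ be the cyclic list
$$A^m,\ A^m+\gamma,\ A^{m-1},\ A^{m-1}+\gamma,\ \dots,\ A^1,\ A^1+\gamma.$$
For odd $l$, we have $V^l<V^{l+1}$ at every node. For even $l$, this fails at no more than $2f$ nodes. Split those nodes into sets $B_l,B_{l+1}$ of size at most $f$, with indices taken cyclically.

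Let transaction $l$ be reported according to $V^l$ outside $B_l$, and at a very late time within $B_l$. For each $l$, these reports fit an execution in which $B_l$ is corrupt, transaction $l$ is broadcast, and the others are created early and delivered selectively. In that execution every honest node receives $l$ before $l+1$. The policy would thus have to put $l$ before $l+1$ for every $l$ on the same input, which is impossible. ∎

## 7 Discussion on the Assumptions

The zero-error results need the delay model to be correct in both directions. Honest broadcasts must achieve the stated delays, and nobody may beat them. Internet routes do not follow great circles, so a deployment would apply Theorem 3 to measured delay ranges, as in Section 5. We have not evaluated this empirically.

Our guarantee starts when a transaction is created. It does not stop a sender from delivering a transaction early to part of the committee and having corrupt nodes decide later whether to support it. Nor does it remove the benefit of being near a source of information, which is studied in [17]. Agreement on reports and the secrecy of bids must be supplied by other parts of the system.

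## 8 Conclusion

With known delays and synchronized clocks, one cycle mean determines how well a committee can emulate a trusted sequencer, and IIT costs nothing. On the sphere this error is exponentially small in $n/f$ for every placement, and it is zero under the cluster and hemisphere conditions. Two questions remain open: closing the logarithmic gap between the exponents in Theorem 7, and finding constants small enough for practical committees.
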